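\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\fF}{\mathcal F}
\newcommand{\fE}{\mathcal E}
\newcommand{\fI}{\mathcal I}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}

\title{An Integral Test and Sharp Critical Rates for\\ Stochastic Approximation and Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the almost sure size of the error $e_n$ of stochastic approximation with Markovian noise, learning rates $\alpha_n=\alpha(n+1)^{-\eta}$, and a mean map that is a $\kappa$-contraction in an arbitrary norm.
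For $0<\eta<1$, and for $\eta=1$ with $2(1-\kappa)\alpha>1$, we prove an integral test of Kolmogorov--Erd\H{o}s type.
If the chain is uniformly ergodic and $h_n\uparrow\infty$, then $\norm{e_n}^2>\alpha_nh_n$ occurs infinitely often with probability zero or one according as $\sum_n\alpha_nh_n\Pr(\norm{e_n}^2>\alpha_nh_n)$ converges or diverges.
The mean map need not be differentiable, even directionally, and the noise may be degenerate.
At the critical harmonic learning rate, $2(1-\kappa)\alpha=1$, we determine the worst-case almost sure rate for every norm in terms of its modulus of smoothness.
In dimension at least two, the squared-error rate is $n^{-1}\log n\log\log\log n$ for $\ell_2$, $n^{-1}(\log n)^{2/p}$ for $\ell_p$ with $p<2$, and $n^{-1}\log^2n$ for $\ell_\infty$.
The last rate is attained by $Q$-learning.
\end{abstract}

\section{Introduction}

Many algorithms of reinforcement learning (RL), including $Q$-learning and temporal difference (TD) learning, are instances of the stochastic approximation (SA) recursion
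\begin{equation}\label{eq:sa}
\theta_{n+1}=\theta_n+\alpha_nF(\theta_n,Y_n).\tag{SA}
\end{equation}
In these examples $\{Y_n\}$ is a Markov chain, and the mean update comes from a contraction with factor $\kappa$ and fixed point $\theta_*$. The contraction may be nonsmooth and its norm non-Euclidean. We ask how large the error $e_n=\theta_n-\theta_*$ is along a single run with $\alpha_n=\alpha(n+1)^{-\eta}$.

Improving on \citet{qian}, \citet[Theorem 1]{liu} prove that $\norm{e_n}^2=o(n^{-\zeta})$ almost surely. They allow $\zeta<2\eta-1$ when $1/2<\eta<1$, and $\zeta<\min\{1,2(1-\kappa)\alpha\}$ when $\eta=1$. They ask whether the order $n^{-1}\log\log n$ of the law of the iterated logarithm (LIL) can be reached. For finite chains, the maximal concentration bounds of \citet{agrawal} have since given the order $n^{-\eta}$ up to logarithmic factors, provided $\alpha$ is large enough when $\eta=1$. For differentiable mean maps and independent or martingale noise, the LIL is classical \citep{pelletier,koval,mokkadem}.

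Even an LIL with its exact constant leaves two questions open.
\begin{itemize}
\item[(i)] Which deterministic curves eventually bound the error? For sums of independent variables, the answer is the integral test of Kolmogorov, \citet{erdos} and \citet{feller}.
\item[(ii)] What is the rate when $\eta=1$ and $2(1-\kappa)\alpha=1$? This is the smallest learning rate for which \citet{liu} obtain exponents arbitrarily close to one.
\end{itemize}
We answer both, with \textbf{an integral test for general contractive Markovian SA} and \textbf{the sharp critical rate for every norm}. In particular, the LIL order fails in general at the critical learning rate. Table~\ref{tab} compares the results.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Regime & \citet{liu} & \citet{agrawal} & This paper\\
\midrule
$0<\eta\le1/2$ & -- & $\tilde O(n^{-\eta})$ & integral test; $O(n^{-\eta}\log n)$\\
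$1/2<\eta<1$ & $o(n^{1-2\eta+\epsilon})$ & $\tilde O(n^{-\eta})$ & integral test; $O(n^{-\eta}\log n)$\\
$\eta=1$, $a>1$ & $o(n^{-1+\epsilon})$ & $\tilde O(n^{-1})$ for large $\alpha$ & integral test; $O(n^{-1}\log\log n)$\\
$\eta=1$, $a=1$ & $o(n^{-1+\epsilon})$ & -- & $O(n^{-1}\Lambda(\log n)^2)$, sharp for each norm\\
$\eta=1$, $a<1$ & $o(n^{-a+\epsilon})$ & -- & $O(n^{-a})$, sharp\\
\bottomrule
\end{tabular}
\caption{\label{tab}Almost sure bounds on $\norm{e_n}^2$. Here $a=2(1-\kappa)\alpha$, $\epsilon>0$ is arbitrary, $\tilde O$ hides logarithms, and $\Lambda$ is defined in \eqref{eq:Lambda}. The integral test uses uniform ergodicity. Our other bounds use only the noise assumptions of \citet{liu}.}
\end{table}

The main step towards (i) is a two-sided comparison between the probability of crossing a level and the expected time spent above it. This comparison comes from the contraction alone, so no linearization is needed. For (ii), we show that the modulus of smoothness bounds the outward drift that noise can create, and we construct a contraction that realizes this drift on a sequence of scales.

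\section{Main Results}

In \eqref{eq:sa}, $\theta_0\in\R^d$ is deterministic and $F$ is measurable. The chain $\{Y_n\}$ has kernel $P$ on a measurable space and an arbitrary initial law. Let $\fF_n=\sigma(Y_0,\dots,Y_n)$. The first five assumptions are those of \citet{liu}, except that we also allow $\eta\le1/2$.

\begin{assumption}\label{a:inv}
$P$ has exactly one invariant probability measure $\pi$.
\end{assumption}
Put $f(\theta)=\int F(\theta,y)\pi(dy)$ and $T(\theta)=\theta+f(\theta)$.
\begin{assumption}\label{a:con}
For some norm $\norm\cdot$ and some $\kappa\in(0,1)$, $\norm{T(\theta)-T(\theta')}\le\kappa\norm{\theta-\theta'}$ for all $\theta,\theta'$. The fixed point of $T$ is denoted by $\theta_*$.
\end{assumption}
\begin{assumption}\label{a:lip}
For some $L_F<\infty$ and all $y$, the map $F(\cdot,y)$ is $L_F$-Lipschitz and $\norm{F(\theta_*,y)}\le L_F$.
\end{assumption}
\begin{assumption}\label{a:poi}
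The Poisson equation $H_\theta-PH_\theta=F(\theta,\cdot)-f(\theta)$ has a jointly measurable solution such that, for some $L_H<\infty$ and all $y$, the map $\theta\mapsto H_\theta(y)$ is $L_H$-Lipschitz and $\norm{H_{\theta_*}(y)}\le L_H$.
\end{assumption}
\begin{assumption}\label{a:lr}
$\alpha_n=\alpha(n+1)^{-\eta}$ with $\alpha>0$ and $0<\eta\le1$.
\end{assumption}
For the integral test we also need the chain to mix.
\begin{assumption}\label{a:erg}
For some $C<\infty$ and $\mu<1$, $\sup_y\norm{P^k(y,\cdot)-\pi}_{\rm TV}\le C\mu^k$ for all $k$.
\end{assumption}
\begin{remark}
Assumption~\ref{a:erg} holds for finite irreducible aperiodic chains. Together with Assumption~\ref{a:lip} it gives Assumption~\ref{a:poi}, with $H_\theta=\sum_{k\ge0}P^k(F(\theta,\cdot)-f(\theta))$. This is how \citet{liu} verify that assumption in their application.
\end{remark}

Define
\[
t_n=\sum_{k<n}\alpha_k,\qquad
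\omega=\begin{cases}0,&\eta<1,\\ 1/(2\alpha),&\eta=1,\end{cases}
\qquad \lambda=1-\kappa-\omega .
\]
Thus $\lambda>0$ when $\eta<1$, and $\lambda$ has the sign of $2(1-\kappa)\alpha-1$ when $\eta=1$.

\begin{theorem}[Integral test]\label{thm:test}
Let Assumptions~\ref{a:inv}--\ref{a:erg} hold with $\lambda>0$, and let $h_n>0$ be a deterministic nondecreasing sequence tending to infinity. Then, almost surely,
\[
\limsup_{n\to\infty}\Big(\frac{\norm{e_n}^2}{\alpha_n}-h_n\Big)=
\begin{cases}
-\infty&\text{if }\ \sum_n\alpha_nh_n\Pr(\norm{e_n}^2>\alpha_nh_n)<\infty,\\[2pt]
+\infty&\text{if }\ \sum_n\alpha_nh_n\Pr(\norm{e_n}^2>\alpha_nh_n)=\infty.
\end{cases}
\]
\end{theorem}

So the one-time marginal laws decide which envelopes hold almost surely. An LIL only classifies the sequences $h_n=c\log t_n$ with $c$ away from a threshold, whereas Theorem~\ref{thm:test} classifies every nondecreasing divergent sequence.

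If $T$ has a first-order expansion, the series can be written without reference to the iterates. Let
\[
D_{k+1}=H_{\theta_*}(Y_{k+1})-(PH_{\theta_*})(Y_k),\qquad \Sigma=\E_\pi[D_1D_1^\top].
\]
The matrix $\Sigma$ is the long-run covariance of $F(\theta_*,Y_k)$.

\begin{corollary}\label{cor:explicit}
In the setting of Theorem~\ref{thm:test}, suppose that $T(\theta_*+x)=\theta_*+T_\infty(x)+O(\norm x^{1+\epsilon})$ as $x\to0$, where $\epsilon\in(0,1]$ and $T_\infty(cx)=cT_\infty(x)$ for $c\ge0$.
\begin{enumerate}
\item[(a)] With $W$ a standard Brownian motion, the equation $dZ=(T_\infty(Z)-(1-\omega)Z)\,dt+\Sigma^{1/2}dW$ has a unique stationary law $\nu$. The series in Theorem~\ref{thm:test} converges if and only if
\[
\sum_n\alpha_nh_n\,\nu\{x:\norm x^2>h_n\}<\infty.
\]
\item[(b)] Suppose further that $T_\infty=I+A$ is linear and $\Sigma\ne0$, and let $\Gamma$ solve $(A+\omega I)\Gamma+\Gamma(A+\omega I)^\top+\Sigma=0$. If $\norm\cdot$ is the $\ell_\infty$ norm, set $\sigma^2=\max_i\Gamma_{ii}$ and $d_*=1$. If $\norm x^2=x^\top Gx$, let $\sigma^2$ be the largest eigenvalue of $G^{1/2}\Gamma G^{1/2}$ and $d_*$ its multiplicity. In both cases the series may be replaced by $\sum_n\alpha_nh_n^{d_*/2}e^{-h_n/(2\sigma^2)}$, and
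\begin{equation}\label{eq:second}
\limsup_{n\to\infty}\frac{\norm{e_n}^2/(\sigma^2\alpha_n)-2\log t_n}{\log\log t_n}=d_*+2\quad\text{a.s.}
\end{equation}
\end{enumerate}
\end{corollary}

For the running mean of bounded i.i.d.\ variables, part (b) is the classical test.

We turn to the critical case $\lambda=0$. The modulus of smoothness of the norm is
\[
\rho(\tau)=\max_{\norm x=\norm y=1}\frac{\norm{x+\tau y}+\norm{x-\tau y}}2-1 .
\]
For $t\ge3$ define
\begin{equation}\label{eq:Lambda}
R(t)=\min\{r\ge1:\ t\rho(1/r)\le1\},\qquad \Lambda(t)=R(t)+\sqrt{t\log\log t}.
\end{equation}

\begin{theorem}[Critical rate]\label{thm:crit}
Let $\eta=1$ and $2(1-\kappa)\alpha=1$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{a:inv}--\ref{a:lr}, $\ \limsup_n n\norm{e_n}^2/\Lambda(\log n)^2<\infty$ almost surely.
\item[(b)] For every norm on $\R^d$ and every $\kappa\in(0,1)$, there is a $\kappa$-contraction $T$ for which this limit superior is positive almost surely. Here $F(\theta,y)=T(\theta)-\theta+y$, and the $Y_n$ are i.i.d.\ uniform on $\{-1,1\}^d$.
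\end{enumerate}
\end{theorem}

For $\ell_p$ with $d\ge2$, the known moduli (Lemma~\ref{lem:rho}) give the worst-case orders
\[
n\norm{e_n}^2:\qquad
\begin{cases}
(\log n)^{2/p},&1\le p<2,\\
\log n\,\log\log\log n,&2\le p<\infty,\\
(\log n)^2,&p=\infty .
\end{cases}
\]
Section~\ref{sec:proof} gives the steps of both proofs, and Appendix~\ref{app:proofs} gives the details.

\section{Rescaled Dynamics and Proofs of Theorems~\ref{thm:test} and~\ref{thm:crit}}\label{sec:proof}

In the proofs we translate coordinates so that $\theta_*=0$. We write $|\cdot|$ for the Euclidean norm and $\norm\cdot_*$ for the dual of $\norm\cdot$. The constants $C,c>0$ depend only on the problem data and may change from line to line.

Let $n(t)$ be the index with $t_{n(t)}\le t<t_{n(t)+1}$. With $n=n(t)$, set
\[
U_t=\frac{\theta_n}{\sqrt{\alpha_n}},\qquad
T_t(x)=\frac{T(\sqrt{\alpha_n}\,x)}{\sqrt{\alpha_n}},\qquad
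g_t(x)=T_t(x)-(1-\omega)x,\qquad
M_t=\sum_{k<n}\sqrt{\alpha_k}D_{k+1}.
\]
Each $T_t$ is $\kappa$-Lipschitz and fixes $0$. Define the remainder $\fE$ by
\begin{equation}\label{eq:U}
U_t=U_0+\int_0^tg_r(U_r)\,dr+M_t+\fE_t .
\end{equation}
For a path $z$ and an integer $i\ge0$, let $z_i^*=\sup_{t\in[i,i+1]}\norm{z_t}$ and $\osc_iz=\sup_{t\in[i,i+1]}\norm{z_t-z_i}$. Put $m_i=n(i)+1$. The form of $\alpha_n$ gives
\begin{equation}\label{eq:mi}
m_i\ge i/\alpha,\qquad m_{i+1}\le Cm_i,\qquad m_i\asymp e^{i/\alpha}\ \text{ if }\eta=1 .
\end{equation}
Call a sequence of random variables $\zeta_i$ \emph{negligible} if there is one $\delta>0$ such that $\norm{\zeta_i}_{L^p}\le C_pm_i^{-\delta}$ for every $p<\infty$. Such a sequence tends to zero almost surely. If $\eta=1$, it is also almost surely summable.

\subsection{Background on Pathwise Comparison}

The three lemmas of this subsection adapt known devices. The first subtracts the noise from the trajectory, which \citet{bravo} and \citet{chandak} do in discrete time to handle arbitrary norms.

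\begin{lemma}\label{lem:comp}
Let $z_t=z_s+\int_s^tg_r(z_r)dr+\xi_t$ and $z'_t=z'_s+\int_s^tg_r(z'_r)dr+\xi'_t$ be bounded measurable paths on $[s,s+1]$. Then on this interval
\[
\norm{z_t-z'_t}\le e^{-\lambda(t-s)}\norm{z_s-z'_s}+C\sup_{s\le r\le t}\norm{\xi_r-\xi'_r}.
\]
\end{lemma}

The second uses the Poisson decomposition \citep{benveniste}. Let $w_i=1+\osc_iM+\osc_i\fE$.

\begin{lemma}\label{lem:rem}
Under Assumptions~\ref{a:inv}--\ref{a:lr}, $\osc_i\fE$ is negligible. Almost surely, $w_i=O(\sqrt{\log i})$ and $\sum_{i\le k}w_i^2=O(k)$.
\end{lemma}

The third is a block coupling in the manner of \citet{berkes}. \citet{zhangxie} use a related coupling for SA with a constant learning rate.

\begin{lemma}\label{lem:gauss}
Under Assumptions~\ref{a:inv}--\ref{a:erg}, an extension of the probability space carries a Brownian motion $B$ with covariance $\Sigma$ such that $\osc_i(M-B)$ is negligible.
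\end{lemma}

The proofs are in Appendices~\ref{p:comp}--\ref{p:gauss}. They lead to the diffusion
\[
X_t^{s,x}=x+\int_s^tg_r(X_r^{s,x})\,dr+B_t-B_s,\qquad X=X^{0,0}.
\]
The drift is Lipschitz, so this equation has a unique solution for each path of $B$. All stopping times and Markov properties for $X$ refer to the filtration of $B$.

\subsection{Limitations of Prior Analyses}

The weighted supermartingale argument of \citet{liu} needs $\sum_nn^\zeta\alpha_n^2<\infty$, which forces $\zeta<2\eta-1$. Exponential bounds remove this restriction, but they lose a constant in the exponent. By Corollary~\ref{cor:explicit}(b), an integral test is sensitive even to the power of $h_n$ in front of the exponential. In the classical test this precision comes from Gaussian tail formulas. Here $X$ is in general neither Gaussian nor stationary, and the maps $T_t$ need not converge. We therefore compare two unknown quantities without computing either.

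\subsection{Crossings and Sojourns}

For a bounded interval $I=[a,b)\subset[0,\infty)$ and a level $\ell>0$, let
\[
\mathsf p(I,\ell)=\Pr\big(\norm{X_t}^2>\ell\text{ for some }t\in I\big),\qquad
\mathsf q(I,\ell)=\ell\int_I\Pr\big(\norm{X_t}^2>\ell\big)\,dt .
\]
The next lemma is the main step towards Theorem~\ref{thm:test}. It expresses that a crossing of level $\ell$ produces a sojourn of order $1/\ell$ above that level.

\begin{lemma}\label{lem:soj}
Let $\lambda>0$ and $K\ge0$. There are $C_K,\ell_K<\infty$ such that, for all $\ell\ge\ell_K$ and all $I$:
\begin{enumerate}
\item[(a)] $\mathsf p(I,\ell)\le C_K\,\mathsf q(I,\ell+K)+Ce^{-c\ell}$;
\item[(b)] if $\mathsf p(I,\ell-1)\le1/2$, then $\mathsf q(I,\ell)\le C\,\mathsf p(I,\ell-1)+Ce^{-c\ell}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{p:soj}. Singular $\Sigma$ is allowed because, after a long stay inside a ball, the process can leave only at a point where the noise has a definite normal component.

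The error terms do not depend on the length of $I$. We can therefore use one interval for each integer level of $h(t)=h_{n(t)}$, however irregularly $h$ grows. For a process $Z$ and $k\in\mathbb Z$, put
\[
\fI_k(Z)=\int_0^\infty h(t)\Pr\big(\norm{Z_t}^2>h(t)+k\big)\,dt .
\]

\begin{lemma}\label{lem:dich}
Let $\lambda>0$. Exactly one of the following holds.
\begin{enumerate}
\item[(C)] $\fI_k(X)<\infty$ for all $k$, and $\norm{X_t}^2-h(t)\to-\infty$ almost surely.
\item[(D)] $\fI_k(X)=\infty$ for all $k$, and $\limsup_{t\to\infty}(\norm{X_t}^2-h(t))=+\infty$ almost surely.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{p:dich}. Bounded shifts of $h$ do not affect this dichotomy, so it passes from $X$ to $U$. This proves Theorem~\ref{thm:test} (Appendix~\ref{p:test}).

\subsection{Drift at the Critical Learning Rate}

When $\lambda=0$, the rescaled flow is only nonexpansive, so the outward drift caused by the noise can accumulate. The modulus of smoothness bounds this drift.

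\begin{lemma}\label{lem:drift}
Let Assumptions~\ref{a:inv}--\ref{a:lr} hold with $\lambda=0$. There are a constant $C_0$ and $\fF_{n(i)}$-measurable vectors $u_i$ with $\norm{u_i}_*\le1$ such that, pathwise, whenever $C_0w_i\le r\le\norm{U_i}$,
\[
\norm{U_{i+1}}\le\norm{U_i}+\inner{u_i}{M_{i+1}-M_i}+\osc_i\fE+Cw_i^2\,r\rho(1/r).
\]
\end{lemma}

The proof is in Appendix~\ref{p:drift}. The martingale term produces $\sqrt{t\log\log t}$, and the last term produces $R(t)$. For the lower bound we use the maps $x\mapsto\kappa\norm xv$, where $v$ is a unit vector at which the norm is least smooth. This vector may depend on the scale, so we join a sequence of such maps into one contraction. Theorem~\ref{thm:crit} is proved in Appendix~\ref{p:crit}.

\subsection{A By-Product}

Away from the critical case, the orders of magnitude follow from Lemmas~\ref{lem:comp} and~\ref{lem:rem} alone.

\begin{corollary}\label{cor:order}
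Under Assumptions~\ref{a:inv}--\ref{a:lr}, almost surely, $\norm{e_n}^2=O(\alpha_n\log t_n)$ if $\lambda>0$, and $\norm{e_n}^2=O(n^{-2(1-\kappa)\alpha})$ if $\lambda<0$.
\end{corollary}

The proof is in Appendix~\ref{p:order}. These orders are familiar from smooth SA, and we do not count them as a main contribution. Together with Theorem~\ref{thm:crit}(a), they strengthen every case of \citet[Theorem 1]{liu} under its own assumptions.

\section{Applications}

The generalized TD algorithms of \citet[Section 4]{liu} are driven by a uniformly ergodic finite chain. Their mean map is affine and contracts an inner-product norm. Corollary~\ref{cor:explicit}(b) therefore gives their exact envelopes in that norm whenever $\lambda>0$ and $\Sigma\neq0$.

For a nonsmooth example, consider a finite Markov decision process with transition probabilities $p$, bounded random rewards and discount factor $\gamma\in(0,1)$. Fix a behavior policy under which $(S_n,A_n)$ is irreducible and aperiodic on all state-action pairs, with stationary law $d_b$. With $\mathbf e_{(s,a)}$ a coordinate vector, $Q$-learning is
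\[
Q_{n+1}=Q_n+\alpha_n\mathbf e_{(S_n,A_n)}\Big(r_{n+1}+\gamma\max_aQ_n(S_{n+1},a)-Q_n(S_n,A_n)\Big).
\]
Let $Q_*$ be the optimal action-value function and $\mathcal A_*(s)$ the set of optimal actions at $s$. We use the $\ell_\infty$ norm and $\kappa=1-(1-\gamma)\min_{s,a}d_b(s,a)$.

\begin{proposition}\label{prop:Q}
\begin{enumerate}
\item[(a)] If $\lambda>0$, Theorem~\ref{thm:test} and Corollary~\ref{cor:explicit}(a) apply, with
\[
T_\infty(x)(s,a)=(1-d_b(s,a))x(s,a)+\gamma d_b(s,a)\sum_{s'}p(s'|s,a)\max_{a'\in\mathcal A_*(s')}x(s',a').
\]
If also the optimal actions are unique and $\Sigma\ne0$, then \eqref{eq:second} holds with right side $3$.
\item[(b)] If $\lambda=0$, then $\norm{Q_n-Q_*}_\infty^2=O(n^{-1}\log^2n)$ almost surely.
\item[(c)] Take one state, two actions chosen uniformly, and independent fair $\pm1$ rewards. The critical learning rate is $\alpha_n=1/((1-\gamma)(n+1))$, and with it
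\[
\lim_{n\to\infty}\frac{n\norm{Q_n-Q_*}_\infty^2}{\log^2n}=\frac{\gamma}{8\pi(1-\gamma)^3}\quad\text{a.s.}
\]
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:Q}.

\section{Related Work}

\textbf{Almost Sure Rates.}
The closest works in the general contractive setting are \citet{qian}, \citet{liu} and \citet{agrawal}. For martingale noise, \citet{chen} and \citet{chandak} prove time-uniform concentration bounds. Concentration bounds carry finite-time information that our asymptotic results do not. \citet{thoppe} prove LIL-type upper bounds for distributed SA.

\textbf{Integral Tests.}
For scalar Robbins--Monro procedures with a smooth regression function, fine almost sure properties can be read from representations by weighted sums \citep{kersting,lai}. The form of Corollary~\ref{cor:explicit}(b) is the one such representations suggest. \citet{motoo} gives a test for one-dimensional recurrent diffusions. The principle of relating crossings to marginal tails and sojourn times comes from extreme value theory \citep{aldous,berman,albin}, and the absorption step in Lemma~\ref{lem:soj}(b) is in the spirit of \citet{khas}. We know of no earlier integral test for general nonsmooth contractions.

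\textbf{Critical Learning Rates and Nonsmoothness.}
Logarithmic corrections at the critical learning rate are known for differentiable mean maps \citep{major,lxzhang}. For constant learning rates, \citet{zhanghuo} and \citet{zhangxie} show that nondifferentiability can create a bias as large as the fluctuations. Proposition~\ref{prop:Q}(c) shows this bias accumulating at the critical learning rate. To our knowledge, the classification by the modulus of smoothness is new.

\section{Conclusion}

Above the critical learning rate, one series decides the almost sure envelopes of contractive Markovian SA. At the critical learning rate, the smoothness of the norm decides the worst-case order. Three questions remain. First, Theorem~\ref{thm:test} measures the error in a norm in which $T$ contracts, and our proof does not cover other norms. Second, for nonlinear $T_\infty$ we reduce the test to the tail of $\nu$ but do not compute that tail. Third, Theorem~\ref{thm:crit} is sharp for each norm, but it does not identify the rate of each individual contraction.

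{\small
\begin{thebibliography}{99}
\bibitem[Agrawal et~al.(2026)]{agrawal} S. Agrawal, S. T. Maguluri and M. Zubeldia. Concentration of general stochastic approximation under heavy-tailed Markovian noise. arXiv:2605.20999, 2026.
\bibitem[Albin(1992)]{albin} J. M. P. Albin. On the general law of iterated logarithm with application to selfsimilar processes and to Gaussian processes in $\R^n$ and Hilbert space. \emph{Stochastic Process. Appl.} 41, 1992.
\bibitem[Aldous(1989)]{aldous} D. Aldous. \emph{Probability Approximations via the Poisson Clumping Heuristic}. Springer, 1989.
\bibitem[Benveniste et~al.(1990)]{benveniste} A. Benveniste, M. M\'etivier and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem[Berkes and Philipp(1979)]{berkes} I. Berkes and W. Philipp. Approximation theorems for independent and weakly dependent random vectors. \emph{Ann. Probab.} 7, 1979.
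\bibitem[Berman(1992)]{berman} S. M. Berman. \emph{Sojourns and Extremes of Stochastic Processes}. Wadsworth, 1992.
\bibitem[Bravo and Cominetti(2024)]{bravo} M. Bravo and R. Cominetti. Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. \emph{SIAM J. Control Optim.} 62, 2024.
\bibitem[Burkholder(1973)]{burk} D. L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 1973.
\bibitem[Chandak(2026)]{chandak} S. Chandak. Concentration and mean-square bounds for contractive stochastic approximation: a unified elementary approach. arXiv:2607.17595, 2026.
\bibitem[Chen et~al.(2025)]{chen} Z. Chen, S. T. Maguluri and M. Zubeldia. Concentration of contractive stochastic approximation: additive and multiplicative noise. \emph{Ann. Appl. Probab.} 35, 2025.
\bibitem[Erd\H{o}s(1942)]{erdos} P. Erd\H{o}s. On the law of the iterated logarithm. \emph{Ann. of Math.} 43, 1942.
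\bibitem[Feller(1943)]{feller} W. Feller. The general form of the so-called law of the iterated logarithm. \emph{Trans. Amer. Math. Soc.} 54, 1943.
\bibitem[Figiel(1976)]{figiel} T. Figiel. On the moduli of convexity and smoothness. \emph{Studia Math.} 56, 1976.
\bibitem[Kersting(1977)]{kersting} G. Kersting. Almost sure approximation of the Robbins--Monro process by sums of independent random variables. \emph{Ann. Probab.} 5, 1977.
\bibitem[Khasminskii(1959)]{khas} R. Z. Khasminskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. \emph{Theory Probab. Appl.} 4, 1959.
\bibitem[Koval and Schwabe(2003)]{koval} V. Koval and R. Schwabe. A law of the iterated logarithm for stochastic approximation procedures in $d$-dimensional Euclidean space. \emph{Stochastic Process. Appl.} 105, 2003.
\bibitem[Lai and Robbins(1978)]{lai} T. L. Lai and H. Robbins. Limit theorems for weighted sums and stochastic approximation processes. \emph{Proc. Natl. Acad. Sci. USA} 75, 1978.
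\bibitem[Lindenstrauss and Tzafriri(1979)]{lt} J. Lindenstrauss and L. Tzafriri. \emph{Classical Banach Spaces II}. Springer, 1979.
\bibitem[Liu et~al.(2026)]{liu} X. Liu, Z. Xie and S. Zhang. Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson-Moreau drift. arXiv:2605.07104, 2026.
\bibitem[Major and R\'ev\'esz(1973)]{major} P. Major and P. R\'ev\'esz. A limit theorem for the Robbins--Monro approximation. \emph{Z. Wahrsch. Verw. Gebiete} 27, 1973.
\bibitem[Mokkadem and Pelletier(2005)]{mokkadem} A. Mokkadem and M. Pelletier. The compact law of the iterated logarithm for multivariate stochastic approximation algorithms. \emph{Stoch. Anal. Appl.} 23, 2005.
\bibitem[Motoo(1959)]{motoo} M. Motoo. Proof of the law of iterated logarithm through diffusion equation. \emph{Ann. Inst. Statist. Math.} 10, 1959.
\bibitem[Pelletier(1998)]{pelletier} M. Pelletier. On the almost sure asymptotic behaviour of stochastic algorithms. \emph{Stochastic Process. Appl.} 78, 1998.
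\bibitem[Qian et~al.(2024)]{qian} X. Qian, Z. Xie, X. Liu and S. Zhang. Almost sure convergence rates and concentration of stochastic approximation and reinforcement learning with Markovian noise. arXiv:2411.13711, 2024.
\bibitem[Thoppe and Kumar(2021)]{thoppe} G. Thoppe and B. Kumar. A law of iterated logarithm for multi-agent reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem[Villani(2009)]{villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem[Zhang(2016)]{lxzhang} L.-X. Zhang. Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. \emph{Ann. Appl. Probab.} 26, 2016.
\bibitem[Zhang et~al.(2024)]{zhanghuo} Y. Zhang, D. Huo, Y. Chen and Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023, 2024.
\bibitem[Zhang and Xie(2026)]{zhangxie} Y. Zhang and Q. Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922, 2026.
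\end{thebibliography}}

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}[Maximal Azuma inequality; {\citealp[Theorem 21.1]{burk}}]\label{lem:mart}
Let $\zeta_1,\dots,\zeta_N$ be $\R^d$-valued martingale differences for a filtration $\{\mathcal G_j\}$, and let $S=\max_k|\sum_{j\le k}\zeta_j|$. If $|\zeta_j|\le b_j$ for deterministic $b_j$, then $\Pr(S>r\,|\,\mathcal G_0)\le C\exp(-cr^2/\sum_jb_j^2)$. In general, for $p\ge2$,
\[
\E S^p\le C_p\,\E\Big(\sum_j\E[|\zeta_j|^2\,|\,\mathcal G_{j-1}]\Big)^{p/2}+C_p\sum_j\E|\zeta_j|^p .
\]
\end{lemma}

\begin{lemma}[{\citealp{figiel}}; {\citealp[Section 1.e]{lt}}]\label{lem:rho}
The function $\rho$ is convex and satisfies $0\le\rho(\tau)\le\tau$. In particular, $\rho(\tau)$ and $\rho(\tau)/\tau$ are nondecreasing. There is an absolute constant $C$ such that
\[
\rho(\tau')\le C(\tau'/\tau)^2\rho(\tau)\qquad\text{for }0<\tau\le\tau'\le1 .
\]
For $\ell_p$ with $d\ge2$, $\rho(\tau)\asymp\tau^{\min\{p,2\}}$ on $(0,1]$ if $p<\infty$, and $\rho(\tau)=\tau$ if $p=\infty$.
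\end{lemma}

For $d=1$, $\rho$ vanishes on $[0,1]$ and the displayed inequality is trivial. The lemma shows that $R$ is nondecreasing, $R(t)\le t$, and $R(Kt)\le KR(t)$ for $K\ge1$. Hence $\Lambda(t_n)\asymp\Lambda(\log n)$ when $\eta=1$.

\begin{lemma}\label{lem:diff}
\begin{enumerate}
\item[(a)] Let $\lambda>0$. Then $\norm{X_t^{s,x}-X_t^{s,x'}}\le e^{-\lambda(t-s)}\norm{x-x'}$. Uniformly in $0\le s\le s'$ and $r,y>0$,
\begin{equation}\label{eq:tail}
\Pr\big(\norm{X_{s+r}^{s,0}}\ge y\big)\le Ce^{-cy^2/(r\wedge1)},\qquad
\Pr\Big(\sup_{t\in[s',s'+1]}\norm{X_t^{s,0}}\ge y\Big)\le Ce^{-cy^2}.
\end{equation}
\item[(b)] Let $Z_t=Z_0+\int_0^tg_r(Z_r)dr+B_t+\xi_t$, where $Z_0$ has all moments and $\osc_i\xi$ is negligible. If $\lambda>0$, then $(Z-X)_i^*$ is negligible. If $\lambda=0$, then $\sup_t\norm{Z_t-X_t}<\infty$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim is Lemma~\ref{lem:comp} with equal forcing terms, iterated. Comparison with the zero path gives
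\[
\norm{X_t^{s,0}}\le C\sum_{j=0}^{\lfloor t-s\rfloor}e^{-\lambda(t-s-j)}\sup_{s+j\le r\le(s+j+1)\wedge t}\norm{B_r-B_{s+j}} .
\]
The oscillation of $B$ over an interval of length $r$ has sub-Gaussian norm at most $C\sqrt r$. The triangle inequality for that norm gives \eqref{eq:tail}.

(b) Put $\Delta_i=\norm{Z_i-X_i}$. Lemma~\ref{lem:comp} gives $\Delta_{i+1}\le e^{-\lambda}\Delta_i+C\osc_i\xi$ and $(Z-X)_i^*\le\Delta_i+C\osc_i\xi$. If $\lambda=0$, then $\eta=1$ and $\sum_i\osc_i\xi<\infty$ almost surely. If $\lambda>0$, use \eqref{eq:mi} to decrease the exponent $\delta$ of $\osc_i\xi$ until $\sup_i(m_{i+1}/m_i)^\delta e^{-\lambda}<1$. The recursion then shows that $m_i^\delta\norm{\Delta_i}_{L^p}$ is bounded for every $p$.
\end{proof}

\section{Proofs of Section~\ref{sec:proof}}\label{app:proofs}

Let $J(x)$ be the subgradient of $\norm\cdot$ at $x$ of least Euclidean length. This is a Borel map with $\norm{J(x)}_*\le1$ and $\inner{J(x)}x=\norm x$.

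\subsection{Proof of Lemma~\ref{lem:comp}}\label{p:comp}
\begin{proof}
Fix $t$ and let $w$ be the supremum in the statement. The path $V=z-z'-(\xi-\xi')$ is absolutely continuous. Almost everywhere on $[s,t]$ it satisfies $\norm{\dot V_r+(1-\omega)V_r}\le\kappa\norm{V_r}+Cw$. Hence $y_r=e^{(1-\omega)(r-s)}\norm{V_r}$ satisfies $y_r\le y_s+Cw+\kappa\int_s^ry_v\,dv$. Gronwall's inequality gives $\norm{V_t}\le e^{-\lambda(t-s)}(\norm{V_s}+Cw)$. Finally, $\norm{z_t-z'_t}\le\norm{V_t}+w$.
\end{proof}

Applied to \eqref{eq:U} and the zero path, the lemma gives
\begin{equation}\label{eq:step}
\norm{U_{i+1}}\le e^{-\lambda}\norm{U_i}+Cw_i,\qquad U_i^*\le C(\norm{U_i}+w_i).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:rem}}\label{p:rem}
\begin{proof}
We have $\norm{D_k}\le2L_H$ and $\sum_{n(i)\le k<n(i+1)}\alpha_k\le1+\alpha$. By Lemma~\ref{lem:mart},
\begin{equation}\label{eq:Mtail}
\Pr(\osc_iM>r\,|\,\fF_{n(i)})\le Ce^{-cr^2}.
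\end{equation}
Let $\delta_0=\min\{\eta/2,1-\eta\}$ if $\eta<1$, and $\delta_0=1/2$ if $\eta=1$. Then
\[
\sqrt{\alpha_k/\alpha_{k+1}}=1+\omega\alpha_k+O(\alpha_k(k+1)^{-\delta_0}).
\]
Write $x_k=\theta_k/\sqrt{\alpha_k}$, and let $O_k$ denote any vector of norm at most $C\alpha_k(k+1)^{-\delta_0}(1+\norm{x_k})$. Since $\norm{F(\theta,y)}\le C(1+\norm\theta)$,
\[
x_{k+1}=x_k+\alpha_kg_{t_k}(x_k)+\sqrt{\alpha_k}\big(F(\theta_k,Y_k)-f(\theta_k)\big)+O_k .
\]
Set $b_k=\sqrt{\alpha_k}H_{\theta_k}(Y_k)$ and $\tilde D_{k+1}=H_{\theta_k}(Y_{k+1})-(PH_{\theta_k})(Y_k)-D_{k+1}$. The $\tilde D_{k+1}$ are martingale differences with $\norm{\tilde D_{k+1}}\le2L_H\sqrt{\alpha_k}\norm{x_k}$. The bounds on $H$, together with $\norm{\theta_{k+1}-\theta_k}\le C\alpha_k(1+\norm{\theta_k})$ and $\sqrt{\alpha_k}-\sqrt{\alpha_{k+1}}\le C\alpha_k^{3/2}$, give $\sqrt{\alpha_k}H_{\theta_k}(Y_{k+1})=b_{k+1}+O_k$. The Poisson equation now yields
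\[
x_{k+1}=x_k+\alpha_kg_{t_k}(x_k)+\sqrt{\alpha_k}(D_{k+1}+\tilde D_{k+1})+b_k-b_{k+1}+O_k .
\]

For $t\in[i,i+1]$, sum this over $n(i)\le k<n(t)$. The sum of the drift terms differs from $\int_i^tg_r(U_r)dr$ by two incomplete steps. These steps, the telescoped $b_k$ and the $O_k$ contribute at most $Cm_i^{-\delta_0}(1+U_i^*)$ in total. Bounding the sum of the $\sqrt{\alpha_k}\tilde D_{k+1}$ by Lemma~\ref{lem:mart}, we get for $p\ge2$
\begin{equation}\label{eq:E}
\norm{\osc_i\fE}_{L^p}\le C_pm_i^{-\delta_0}\big(1+\norm{U_i^*}_{L^p}\big).
\end{equation}
Each $U_i^*$ is a bounded random variable, because $\theta_0$ is deterministic and $F$ grows at most linearly. Insert \eqref{eq:Mtail} and \eqref{eq:E} into \eqref{eq:step}, and absorb the small multiple of $\norm{U_i^*}_{L^p}$. For each $p$ and all large $i$,
\[
\norm{U_i^*}_{L^p}\le C_p(1+\norm{U_i}_{L^p}),\qquad
\norm{U_{i+1}}_{L^p}\le(e^{-\lambda}+o(1))\norm{U_i}_{L^p}+C_p .
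\]
If $\lambda>0$, then $\norm{U_i^*}_{L^p}$ is bounded, and \eqref{eq:E} shows that $\osc_i\fE$ is negligible.

If $\lambda\le0$, then $\eta=1$ and $m_i^{-\delta_0}\asymp e^{-\omega i}$. The recursion gives $\norm{U_i^*}_{L^p}\le C_pe^{(-\lambda+(1-\kappa)/2)i}$. Since $\lambda+\omega=1-\kappa$, the right side of \eqref{eq:E} is at most $C_pe^{-(1-\kappa)i/2}$. So $\osc_i\fE$ is again negligible.

In both cases $\osc_i\fE\to0$ almost surely. The two bounds on $w_i$ follow from \eqref{eq:Mtail}: the first by Borel--Cantelli, and the second by the strong law for $L^2$-bounded martingale differences, applied to the centered $(\osc_iM)^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gauss}}\label{p:gauss}
\begin{proof}
\emph{One block.} Start the chain at $y$. For an integer $L\ge1$, let $S=L^{-1}\sum_{k=1}^{L^2}D_k$ and $G\sim N(0,\Sigma)$. Split $S$ into $L$ consecutive groups of $L$ terms. Given the past, each group has mean zero and, by Lemma~\ref{lem:mart}, third absolute moment $O(L^{-3/2})$. Its conditional covariance is $\Sigma/L+O(L^{-2})$, by Assumption~\ref{a:erg} applied to the bounded function $y\mapsto\E_y[D_1D_1^\top]$.

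Replace the groups by independent $N(0,\Sigma/L)$ vectors one at a time, starting from the last. Taylor's formula gives, uniformly in $y$,
\[
|\E_y\varphi(S)-\E\varphi(G)|\le CL^{-1}\sup|\nabla^2\varphi|+CL^{-1/2}\sup|\nabla^3\varphi| .
\]
Mollifying a $1$-Lipschitz function at scale $L^{-1/6}$ changes it by $O(L^{-1/6})$. The result has second and third derivatives of orders $L^{1/6}$ and $L^{1/3}$. The Wasserstein-1 distance between $S$ and $G$ is therefore at most $CL^{-1/6}$. All moments of $S$ are bounded uniformly in $y$ and $L$. By H\"older's inequality, an optimal coupling satisfies
\begin{equation}\label{eq:W2}
\E|S-G|^2\le(\E|S-G|)^{2/3}(\E|S-G|^4)^{1/3}\le CL^{-1/9}.
\end{equation}
Optimal couplings of measurably parametrized laws can be chosen measurably \citep[Corollary 5.22]{villani}. We make such a choice in $y$.

\emph{Construction.} Let $k_0=0$, $L_j=\lceil(k_j+1)^{\eta/4}\rceil$ and $k_{j+1}=k_j+L_j^2$. Put
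\[
S_j=L_j^{-1}\sum_{k_j\le k<k_{j+1}}D_{k+1},\qquad \tau_j=t_{k_{j+1}}-t_{k_j}.
\]
Using fresh independent randomness, draw $G_j$ from the conditional law of $G$ given $S=S_j$ in the coupling for $(Y_{k_j},L_j)$. Given $Y_0,\dots,Y_{k_j}$ and $G_0,\dots,G_{j-1}$, the pair $(S_j,G_j)$ has the law of that coupling. Hence the $G_j$ are i.i.d.\ $N(0,\Sigma)$, and the $S_j-G_j$ are martingale differences satisfying \eqref{eq:W2} conditionally. Give $B$ the increment $\sqrt{\tau_j}G_j$ on $[t_{k_j},t_{k_{j+1}}]$, and interpolate by independent Brownian bridges.

\emph{Error.} Fix $i$ and $p\ge4$, and write $m=m_i$. The blocks meeting $[i,i+1]$ have $L_j\asymp m^{\eta/4}$ and $\tau_j\asymp m^{-\eta/2}$, and there are $O(m^{\eta/2})$ of them. Three terms contribute to $\osc_i(M-B)$.
\begin{itemize}
\item The incomplete blocks at the ends contribute at most a constant times the largest oscillation of $M$ or $B$ within one block. Its $L^p$ norm is at most $C_pm^{\eta/(2p)-\eta/4}$.
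\item Within block $j$, $\sqrt{\alpha_k}=(\sqrt{\tau_j}/L_j)(1+O(m^{-1/2}))$. By Lemma~\ref{lem:mart}, replacing the increments of $M$ over complete blocks by $\sqrt{\tau_j}S_j$ costs at most $C_pm^{-1/2}$ in $L^p$.
\item By Lemma~\ref{lem:mart} and \eqref{eq:W2}, the maximal partial sum of the $\sqrt{\tau_j}(S_j-G_j)$ has $L^p$ norm at most $C_p(m^{-\eta/72}+m^{\eta/(2p)-\eta/4})$.
\end{itemize}
Altogether, $\norm{\osc_i(M-B)}_{L^p}\le C_pm_i^{-\eta/72}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:soj}}\label{p:soj}
\begin{proof}[Proof of (a)]
Let $\tau=\inf\{t\ge a:\norm{X_t}^2\ge\ell\}$ and $\Omega=\{a+\ell<\tau<b-1\}$. Applying \eqref{eq:tail} on at most $\ell+2$ unit intervals gives
\[
\mathsf p(I,\ell)\le\Pr(\Omega)+Ce^{-c\ell}.
\]

\emph{The noise is nondegenerate in the exit direction.} On $\Omega$ we have $\norm{X_\tau}=\sqrt\ell$, and $\norm{X_t}\le\sqrt\ell$ on $[a,\tau]$. With $\beta=1-\omega=\kappa+\lambda$, variation of constants gives
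\[
X_\tau=e^{-\beta(\tau-a)}X_a+\int_a^\tau e^{-\beta(\tau-r)}T_r(X_r)\,dr+z,\qquad z=e^{-\beta\tau}\int_a^\tau e^{\beta r}dB_r .
\]
The first two terms have total norm at most $(e^{-\beta\ell}+\kappa/\beta)\sqrt\ell$. For large $\ell$ this is at most $(1-c)\sqrt\ell$. With $u=J(X_\tau)$, it follows that $\inner uz\ge c\sqrt\ell$ and $\norm z\le2\sqrt\ell$. The vector $z$ lies in the range of $\Sigma$, so $z=\Sigma^{1/2}z'$ with $|z'|\le C\sqrt\ell$. By Cauchy--Schwarz, $|\Sigma^{1/2}u|\ge c$ on $\Omega$. (If $\Sigma=0$, then $\Omega$ is empty.)

\emph{A crossing produces a sojourn.} Condition on the past at $\tau$, on the event $\Omega$. The process $W_r=\sqrt\ell\,(B_{\tau+r/\ell}-B_\tau)$ is a Brownian motion with covariance $\Sigma$. Suppose $\sup_{r\le1}\norm{W_r}\le\ell$. Then Lemma~\ref{lem:comp} gives $\norm{X_t}\le C\sqrt\ell$ on $[\tau,\tau+1/\ell]$. Hence, for a constant $C_1$ and $0\le r\le1$,
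\[
\norm{X_{\tau+r/\ell}}\ge\inner u{X_{\tau+r/\ell}}\ge\sqrt\ell+\frac{\inner u{W_r}-C_1}{\sqrt\ell}.
\]
If also $\inner u{W_r}\ge C_1+K+1$ for all $r\in[1/2,1]$, then $\norm{X_t}^2>\ell+K$ on a subinterval of $I$ of length $1/(2\ell)$. Since $|\Sigma^{1/2}u|\ge c$, the second condition on $W$ has conditional probability at least some $c_K>0$. For large $\ell$, the first fails with probability at most $c_K/2$. Thus $\mathsf q(I,\ell+K)\ge c_K\Pr(\Omega)/4$.
\end{proof}

\begin{proof}[Proof of (b)]
Take $\ell$ large. If $\norm x^2>\ell$, Lemma~\ref{lem:diff}(a) gives $\E\norm{X_{s+1}^{s,x}}\le e^{-\lambda}\norm x+C\le\norm x-1$. Optional stopping along the times $s+1,s+2,\dots$ and continuity of paths show that
\begin{equation}\label{eq:return}
\E\inf\{r\ge0:\norm{X_{s+r}^{s,x}}^2=\ell\}\le\norm x\qquad\text{whenever }\norm x^2>\ell .
\end{equation}
Define
\[
N=\sup_{s\in I,\ \norm x^2\le\ell}\ \ell\,\E\int_s^b\mathbf 1\{\norm{X_t^{s,x}}^2>\ell\}\,dt ,
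\]
which is finite because $I$ is bounded. We claim that $N\le C$. Fix such a pair $(s,x)$, and let $\tau=\inf\{t\ge s+\ell:\norm{X_t^{s,x}}^2=\ell\}$. Split the integral at $s+\ell$ and at $\tau$.

If $\norm{X_{s+r}^{s,x}}^2>\ell$, then $\norm{X_{s+r}^{s,0}}>(1-e^{-\lambda r})\sqrt\ell$. By \eqref{eq:tail}, the first part contributes at most $C\ell\int_0^\ell e^{-c\ell(r\wedge1)}dr\le C$.

The second part vanishes unless $\norm{X_{s+\ell}^{s,x}}^2>\ell$. By \eqref{eq:return} and Lemma~\ref{lem:diff}(a), it contributes at most
\[
\ell\,\E\big[\norm{X_{s+\ell}^{s,x}}\,\mathbf 1\{\norm{X_{s+\ell}^{s,x}}^2>\ell\}\big]\le Ce^{-c\ell}.
\]

By the strong Markov property, the third part contributes at most $N\Pr(\tau<b)$. Suppose $\norm{X_t}^2\le\ell-1$ throughout $I$. The processes $X$ and $X^{s,x}$ have the same driving noise, so for $t\in[s+\ell,b)$,
\[
\norm{X_t^{s,x}}\le\sqrt{\ell-1}+2\sqrt\ell\,e^{-\lambda\ell}<\sqrt\ell .
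\]
Therefore $\Pr(\tau<b)\le\mathsf p(I,\ell-1)\le1/2$. We obtain $N\le C+N/2$, which proves the claim.

Finally, split the sojourn of $X$ itself at $\tau'=\inf\{t\ge a:\norm{X_t}^2=\ell\}$. By \eqref{eq:return} and \eqref{eq:tail}, the part before $\tau'$ contributes at most $Ce^{-c\ell}$ to $\mathsf q(I,\ell)$. The rest contributes at most $N\Pr(\tau'<b)\le C\mathsf p(I,\ell-1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dich}}\label{p:dich}
\begin{proof}
Let $I_j=\{t:j\le h(t)<j+1\}=[s_j,s_{j+1})$. These intervals are bounded and may be empty. All sums below run over sufficiently large $j$. By monotonicity of tail probabilities,
\begin{equation}\label{eq:sand}
\sum_j\mathsf q(I_j,j+k)<\infty\ \Longrightarrow\ \fI_k(X)<\infty\ \Longrightarrow\ \sum_j\mathsf q(I_j,j+k+1)<\infty .
\end{equation}

Suppose $\fI_k(X)<\infty$ for some $k$. Lemma~\ref{lem:soj}(a) gives $\sum_j\mathsf p(I_j,j+k')<\infty$ for every $k'\le k$, and hence for every $k'$. By Borel--Cantelli, $\norm{X_t}^2-h(t)\to-\infty$ almost surely. Lemma~\ref{lem:soj}(b) and \eqref{eq:sand} show that every $\fI_{k'}(X)$ is finite. This is case (C).

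Otherwise all $\fI_k(X)$ are infinite. Lemma~\ref{lem:soj}(b) and \eqref{eq:sand} then force $\sum_j\mathsf p(I_j,j+k)=\infty$ for every $k$. Fix $k$ and define
\[
E_j=\big\{\norm{X_t^{s_j,0}}^2>j+k-1\text{ for some }t\in[s_j+j,s_{j+1})\big\},\qquad
\Omega_j=\Big\{\sup_{[s_j,s_j+j]}\norm{X_t}^2\le j/2\Big\}.
\]
The events $E_j$ are independent, because $E_j$ depends only on the increments of $B$ in $I_j$. By \eqref{eq:tail}, $\sum_j\Pr(\Omega_j^c)<\infty$. On $\Omega_j$ we have $\norm{X_t-X_t^{s_j,0}}\le\sqrt j\,e^{-\lambda j}$ for $t\ge s_j+j$. So for large $j$, on $\Omega_j$,
\[
\sup_{I_j}\norm{X_t}^2>j+k\ \Longrightarrow\ E_j\ \Longrightarrow\ \sup_{I_j}\norm{X_t}^2>j+k-2 .
\]
The first implication gives $\sum_j\Pr(E_j)=\infty$, so infinitely many $E_j$ occur almost surely. The second then gives $\limsup_t(\norm{X_t}^2-h(t))\ge k-3$. Since $k$ is arbitrary, (D) holds.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:test} and Corollary~\ref{cor:explicit}}\label{p:test}
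\begin{proof}[Proof of Theorem~\ref{thm:test}]
Let $Z$ be any process for which $(Z-X)_i^*$ is negligible. By \eqref{eq:tail}, $X_i^*$ and $Z_i^*$ are bounded in every $L^p$. Hence $\Delta_i=\sup_{[i,i+1]}\big|\norm{Z_t}^2-\norm{X_t}^2\big|$ is negligible, and $\norm{Z_t}^2-\norm{X_t}^2\to0$ almost surely.

On the event $\norm{Z_t}^2>h(t)+k+1$ we have $h(t)\le\norm{Z_t}^2+|k+1|$. Therefore
\[
\fI_{k+1}(Z)\le\fI_k(X)+\sum_i\E\big[\big((Z_i^*)^2+|k+1|\big)\mathbf 1\{\Delta_i>1\}\big].
\]
The probability $\Pr(\Delta_i>1)$ decays faster than every power of $i$, so the sum is finite by Cauchy--Schwarz. The same holds with $Z$ and $X$ exchanged. Thus $Z$ satisfies whichever of (C) and (D) holds for $X$.

By Lemmas~\ref{lem:rem} and~\ref{lem:gauss}, Lemma~\ref{lem:diff}(b) applies to $Z=U$ with $\xi=M-B+\fE$. Finally, $\fI_0(U)=\sum_n\alpha_nh_n\Pr(\norm{e_n}^2>\alpha_nh_n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
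(a) The map $T_\infty(x)=\lim_{c\downarrow0}T(cx)/c$ is $\kappa$-Lipschitz and fixes $0$. So Lemmas~\ref{lem:comp} and~\ref{lem:diff}(a) also hold with $T_\infty$ in place of $T_t$. Extend $B$ to negative times. By Lemma~\ref{lem:diff}(a), the solutions of the $T_\infty$ equation started from $0$ at time $s$ converge in every $L^p$ as $s\to-\infty$. The limit $Z$ is a stationary solution, and $Z_i^*$ is bounded in every $L^p$. Pathwise contraction shows that its marginal law $\nu$ is the only stationary law.

Both $T$ and $T_\infty$ are Lipschitz, so the bound $\norm{T(x)-T_\infty(x)}\le C\norm x^{1+\epsilon}$ extends to all $x$. Hence $\xi_t=\int_0^t(T_\infty-T_r)(Z_r)\,dr$ satisfies $\osc_i\xi\le C\alpha_{n(i)}^{\epsilon/2}(Z_i^*)^{1+\epsilon}$, which is negligible. By Lemma~\ref{lem:diff}(b) and the preceding proof, $\fI_0(U)$ is finite if and only if $\fI_0(Z)$ is. The latter is the stated series.

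(b) Here $Z$ is an Ornstein--Uhlenbeck process and $\nu=N(0,\Gamma)$ with $\Gamma\neq0$. As $h\to\infty$,
\[
\nu\{\norm x^2>h\}\asymp h^{d_*/2-1}e^{-h/(2\sigma^2)}.
\]
For $\ell_\infty$, this holds because the tail lies between the largest coordinate tail and $d$ times it. For an inner-product norm, it is the standard tail of $\sigma^2\chi^2_{d_*}$ plus independent chi-square variables with smaller weights. This gives the series.

If $h_n=\sigma^2(2\log t_n+b\log\log t_n)$ for large $n$, the series converges together with $\int^\infty t^{-1}(\log t)^{(d_*-b)/2}dt$. That happens exactly when $b>d_*+2$, which proves \eqref{eq:second}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:drift}}\label{p:drift}
\begin{proof}
Since $\lambda=0$, we have $g_t(x)=T_t(x)-\kappa x$ and $\norm{g_t(x)}\le2\norm x$. On $[i,i+1]$, put $\xi_t=M_t-M_i+\fE_t-\fE_i$ and $V_t=U_t-\xi_t$. Let $\Phi$ solve $\dot\Phi_t=g_t(\Phi_t)$ with $\Phi_i=U_i$. Then $\Phi$ is $\fF_{n(i)}$-measurable and $\norm{\Phi_t}\ge e^{-2}r\ge r/8$. By Lemma~\ref{lem:comp}, the pairwise distances between $U_t$, $V_t$ and $\Phi_t$ are at most $C_1w_i$, for some $C_1\ge1$. Take $C_0=16C_1$, so that $\norm{V_t}\ge r/16$.

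For $x\neq0$, the inequality $\norm{x-z}\ge\inner{J(x)}{x-z}$ gives
\[
\norm{x+z}-\inner{J(x)}{x+z}\le\norm{x+z}+\norm{x-z}-2\norm x\le2\norm x\,\rho(\norm z/\norm x).
\]
If $\norm x\ge r/16$ and $\norm z\le C_1w_i$, Lemma~\ref{lem:rho} bounds the right side by $(r/8)\rho(C_0w_i/r)\le Cw_i^2r\rho(1/r)$. Call the last quantity $\varepsilon$. We have shown that
\begin{equation}\label{eq:breg}
\norm{U_t}-\inner{J(V_t)}{U_t}\le\varepsilon,\qquad \norm{U_t}-\inner{J(\Phi_t)}{U_t}\le\varepsilon .
\end{equation}

The path $V$ is Lipschitz, with $\dot V_t=T_t(U_t)-\kappa U_t$ almost everywhere. The nonnegative function $s\mapsto\norm{V_s}-\inner{J(V_t)}{V_s}$ vanishes at $s=t$. So for almost every $t$,
\[
\frac d{dt}\norm{V_t}=\inner{J(V_t)}{\dot V_t}\le\kappa\big(\norm{U_t}-\inner{J(V_t)}{U_t}\big)\le\varepsilon .
\]
Thus $\norm{V_{i+1}}\le\norm{U_i}+\varepsilon$. Let $u_i=J(\Phi_{i+1})$. The second bound in \eqref{eq:breg} gives
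\[
\norm{U_{i+1}}\le\inner{u_i}{V_{i+1}+\xi_{i+1}}+\varepsilon\le\norm{U_i}+\inner{u_i}{M_{i+1}-M_i}+\osc_i\fE+2\varepsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:crit}}\label{p:crit}
\begin{proof}[Proof of (a)]
Let $N_k=\sum_{i<k}\inner{u_i}{M_{i+1}-M_i}$. Written in terms of the original steps, this is a martingale whose squared increment bounds sum to at most $Ck$. Lemma~\ref{lem:mart} and Borel--Cantelli along $k=2^j$ give $\max_{i\le k}|N_i|=O(\sqrt{k\log\log k})$ almost surely.

Fix an outcome on which this bound, the bounds of Lemma~\ref{lem:rem}, and $\sum_i\osc_i\fE<\infty$ all hold. For a large integer $k$, let $r=\Lambda(k)$. Then $r\ge\norm{U_0}$, $r\ge C_0\max_{i\le k}w_i$, and $\rho(1/r)\le1/k$. If $\norm{U_k}>r$, let $j<k$ be the last integer with $\norm{U_j}\le r$. Use \eqref{eq:step} at $j$, and Lemma~\ref{lem:drift} at $j+1,\dots,k-1$:
\[
\norm{U_k}\le r+Cw_j+2\max_{i\le k}|N_i|+\sum_i\osc_i\fE+\frac{Cr}k\sum_{i\le k}w_i^2=O(\Lambda(k)).
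\]
By \eqref{eq:step}, $\norm{U_t}=O(\Lambda(t))$ for real $t$ as well. Now use $e_n=\sqrt{\alpha_n}U_{t_n}$ and $\Lambda(t_n)\asymp\Lambda(\log n)$.
\end{proof}

\begin{proof}[Proof of (b)]
For any $\kappa$-contraction $T$ with $T(0)=0$, the stated model satisfies all our assumptions, with $\Sigma=I$. By Lemmas~\ref{lem:rem}, \ref{lem:gauss} and~\ref{lem:diff}(b), $U-X$ is almost surely bounded. So it suffices to choose $T$ with $\limsup_t\norm{X_t}/\Lambda(t)>0$ almost surely.

If $R(t)\le\sqrt{t\log\log t}$ for all large $t$, take $T=\kappa I$. Then $X=B$, and the Brownian LIL finishes the proof. Otherwise the set $\mathcal S=\{s\geq16:R(s)>\sqrt{s\log\log s}\}$ is unbounded. For $s\in\mathcal S$ we have $R(s)\ge\Lambda(s)/2$ and, by continuity, $\rho(1/R(s))=1/s$.

\emph{Step 1: the contraction.} Let $r_1=1$. Given $r_j$, choose $s_j\in\mathcal S$ with $s_j\ge j$ and $s_j\sqrt{\alpha_{n(s_j/2)}}\le r_j$. This is possible because $\alpha_{n(t)}$ decays exponentially in $t$. Set $r_{j+1}=\sqrt{\alpha_{n(s_j)}}/s_j$, so that $r_j\downarrow0$. Let $(v_j,y_j)$ be a pair of unit vectors attaining the maximum that defines $\rho(1/R(s_j))$. Define
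\[
T(\theta)=\kappa\int_0^{\norm\theta}\sum_jv_j\mathbf 1\{r_{j+1}<r\le r_j\}\,dr .
\]
This map is $\kappa$-Lipschitz and fixes $0$. If $t\in[s_j/2,s_j]$ and $\norm x\le R(s_j)$, then $\sqrt{\alpha_{n(t)}}\norm x\le r_j$, because $R(s_j)\le s_j$. Hence
\begin{equation}\label{eq:glue}
\big\|T_t(x)-\kappa\norm xv_j\big\|\le2r_{j+1}/\sqrt{\alpha_{n(t)}}\le2/s_j .
\end{equation}
Below we write $s,R,v,y$ for $s_j,R(s_j),v_j,y_j$. No constant depends on $j$.

\emph{Step 2: a half-space with outward drift.} Let $u=J(v)$ and $\Pi x=x-\inner uxv$. Then $\Pi$ projects onto $u^\perp$, and $\norm{\Pi x}\le2\norm x$. On $u^\perp$, the function $\beta(z)=\norm{Rv+z}-R$ is convex and nonnegative, with $\beta(0)=0$. For fixed $z$, the function $a\mapsto\norm{av+z}-a$ is nonincreasing on $\R$. Consequently,
\begin{equation}\label{eq:beta}
\norm x-\inner ux\ge\beta(\Pi x)\qquad\text{whenever }\norm x\le R .
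\end{equation}
The two numbers $\norm{Rv\pm y}-\inner u{Rv\pm y}$ sum to $2R\rho(1/R)=2R/s$. After changing the sign of $y$ if necessary, the one with the plus sign is at least $R/s$. Since $\inner u{Rv+y}\ge R/2$, the same monotonicity gives
\[
R/s\le\norm{(R/2)v+\Pi y}-R/2=\beta(2\Pi y)/2 .
\]
In particular, any subgradient of $\beta$ at $2\Pi y$ is nonzero. Normalize one to get $\psi\in u^\perp$ with $|\psi|=1$. Since $\norm{2\Pi y}\le4$, convexity gives a constant $C_2>0$ such that
\begin{equation}\label{eq:half}
\beta(z)\ge2R/s\qquad\text{for all }z\in u^\perp\text{ with }\inner\psi z\ge C_2 .
\end{equation}

\emph{Step 3: the process reaches the scale $R$.} For $t\ge s/2$, let
\[
Z_t=\int_{s/2}^te^{-\kappa(t-r)}\inner{\Pi^\top\psi}{dB_r}.
\]
Since $\inner{\Pi^\top\psi}\psi=1$, we have $|\Pi^\top\psi|\ge1$. Thus $Z$ is a multiple, by a factor at least one, of an Ornstein--Uhlenbeck process with rate $\kappa$ and unit noise, started from $0$. By the ergodic theorem for that process, there is $c_0\in(0,1)$ such that the event
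\[
E_j=\big\{\mathrm{Leb}\{t\in[3s/4,s]:Z_t\ge C_2+1\}\ge c_0s\big\}
\]
has probability tending to one.

Let $\Omega_j=\{\sup_{t\le s}\norm{X_t}\le\kappa c_0R/2\}$. On $\Omega_j$, \eqref{eq:glue} and $\Pi v=0$ show that $\Pi X_t$ has drift $-\kappa\Pi X_t+O(1/s)$ on $[s/2,s]$. So for large $j$ and $t\in[3s/4,s]$,
\[
|\inner\psi{\Pi X_t}-Z_t|\le CRe^{-\kappa s/4}+C/s\le1 .
\]
On $\Omega_j\cap E_j$, the bounds \eqref{eq:glue}, \eqref{eq:beta} and \eqref{eq:half} now give
\[
\kappa c_0R\ge\inner u{X_s-X_{s/2}}\ge\kappa\int_{s/2}^s\beta(\Pi X_t)\,dt-1-\norm{B_s-B_{s/2}}\ge2\kappa c_0R-1-\norm{B_s-B_{s/2}} .
\]
Since $R/\sqrt s\to\infty$, it follows that $\Pr(\Omega_j\cap E_j)\to0$, and so $\Pr(\Omega_j)\to0$. By Fatou's lemma, almost surely $\Omega_j$ fails for infinitely many $j$. The function $\Lambda$ is nondecreasing and unbounded, and $X$ is locally bounded. Hence $\limsup_t\norm{X_t}/\Lambda(t)\ge\kappa c_0/4$ almost surely.
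\end{proof}

\subsection{Proof of Corollary~\ref{cor:order}}\label{p:order}
\begin{proof}
Iterate \eqref{eq:step} with $w_i=O(\sqrt{\log i})$. If $\lambda>0$, this gives $\norm{U_t}=O(\sqrt{\log t})$. If $\lambda<0$, then $\sum_ie^{\lambda i}w_i<\infty$, so $\norm{U_t}=O(e^{-\lambda t})$. In that case $t_n=\alpha\log n+O(1)$, and $\norm{e_n}^2=O(n^{-1-2\lambda\alpha})=O(n^{-2(1-\kappa)\alpha})$. This last order is attained by $F(\theta,y)=-(1-\kappa)\theta$ with $\theta_0\ne0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:Q}}\label{app:Q}
\begin{proof}
The chain $Y_n=(S_n,A_n,r_{n+1},S_{n+1})$ inherits uniform ergodicity from $(S_n,A_n)$. The update is $2$-Lipschitz in $Q$ and bounded at $Q_*$. Let $\mathcal B$ be the Bellman optimality operator and $\mathsf D=\mathrm{diag}(d_b)$. The mean map is $T(Q)=(I-\mathsf D)Q+\mathsf D\mathcal BQ$, which is a $\kappa$-contraction in $\ell_\infty$. So all our assumptions hold.

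(a) For small $x$, the maximum of $(Q_*+x)(s',\cdot)$ is attained in $\mathcal A_*(s')$. Hence $T(Q_*+x)=Q_*+T_\infty(x)$ near $x=0$. If the optimal actions are unique, $T_\infty$ is linear and Corollary~\ref{cor:explicit}(b) applies with $d_*=1$.

(b) This is Theorem~\ref{thm:crit}(a) together with $R(t)\le t$.

(c) Here $Q_*=0$, $\kappa=(1+\gamma)/2$, $\alpha=1/(1-\gamma)$ and $\Sigma=I/2$. The rescaled drift is
\[
g_t(x)=\tfrac\gamma2\big(\max\{x_1,x_2\}\,(1,1)^\top-x\big).
\]
Write $X_t=(V_t+Z_t,\,V_t-Z_t)$. For standard scalar Brownian motions $W$ and $W'$,
\[
dZ_t=-\tfrac\gamma2Z_t\,dt+\tfrac12dW_t,\qquad dV_t=\tfrac\gamma2|Z_t|\,dt+\tfrac12dW'_t .
\]
The stationary law of $Z$ is $N(0,1/(4\gamma))$, whose first absolute moment is $(2\pi\gamma)^{-1/2}$. By the ergodic theorem, $V_t/t\to\sqrt{\gamma/(8\pi)}$ almost surely, while $Z_t/t\to0$. By Lemmas~\ref{lem:rem}, \ref{lem:gauss} and~\ref{lem:diff}(b), $U-X$ is almost surely bounded. Hence $\norm{U_t}_\infty^2/t^2\to\gamma/(8\pi)$. Since $Q_n=\sqrt{\alpha_n}U_{t_n}$ and $t_n\sim\alpha\log n$, the limit in (c) equals $\alpha^3\gamma/(8\pi)$.
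\end{proof}

\end{document}
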